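# Stable High-dimensional Classification Machines and Their Sensitivity to Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Support Vector Machine (SVM) resists imbalanced data, but its direction can swing when the training vectors move slightly. Distance Weighted Discrimination (DWD) appears stable under such moves, but its boundary drifts towards the smaller class. The FLAME family of Qiao and Zhang was designed to combine the merits of the two. We ask how far any linear classifier can do so on separable data.

Measuring the displacement of each vector against its distance from the boundary, we prove that the DWD direction has Lipschitz constant exactly 1, the smallest possible value, for every sample size and dimension. The constant is infinite for SVM and for every FLAME other than DWD. We compute it exactly for all regular losses. Among them, constant 1 forces the square-root drift of DWD, and the reciprocal loss is the only one that does no worse.

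A new family joining DWD to SVM combines a bounded constant with logarithmic drift. We show that this is nearly optimal among all classifiers. In particular, for $n$ vectors in high dimensions, the best constant compatible with a margin within a factor $K\in(1,2]$ of the maximum has order $\sqrt{\log n/(K-1)}$.

## 1 Introduction

A binary linear classifier is trained on vectors $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{+1,-1\}$. It returns a direction $\omega$ and an intercept $\beta$, and assigns a new vector $x$ to the class $\operatorname{sign}(x^T\omega+\beta)$. When $\|\omega\|=1$, the functional margin $u_i=y_i(x_i^T\omega+\beta)$ is the signed distance of $x_i$ from the classification boundary. We denote the class sizes by $1\le n_+\le n_-$ and the imbalance factor by $m=n_-/n_+$, and we assume $d\ge2$.

For a data set $D=(x_1,\dots,x_n)$, let
$$\gamma(D)=\max_{\|\omega\|=1,\ \beta}\ \min_i u_i .$$
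We study separable data, for which $\gamma(D)>0$. High-Dimensional, Low-Sample Size (HDLSS) data in general position are always separable. The hard-margin SVM attains $\gamma(D)$, while the hard-margin DWD (Marron, Todd and Ahn, 2007) minimizes $\sum_i1/u_i$ over separating hyperplanes.

### 1.1 Motivation: Stability versus Resistance to Imbalance

Figure 2 of Qiao and Zhang (2013) shows a small experiment. One training vector is nudged, the SVM boundary turns visibly, and the DWD boundary hardly moves. Their Figure 3 shows the opposite ranking when one class is enlarged. These examples motivate their FLAME family, which interpolates between the two losses. They also raise a question. *Is the stability in the first experiment a theorem, and must it be paid for by the failure in the second?* We answer both parts affirmatively, without distributional assumptions.

Other notions of stability have been studied extensively. Bousquet and Elisseeff (2002) bound the effect of deleting an observation. Christmann, Xiang and Zhou (2017) and Köhler and Christmann (2021) vary the distribution, the penalty and the kernel. Their bounds for kernel machines require Lipschitz losses and deteriorate as the penalty vanishes, so they do not distinguish the hard-margin SVM from DWD. Sun, Cheng and Liu (2017) select large-margin classifiers by the sampling variability of the boundary. Chakraborty, Luo and Barber (2026) study the cost of algorithmic stability in estimation.

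The closest precedents are geometric. Bereg et al. (2006) show that the Euclidean center of moving points in the plane can have unbounded velocity, and they trade velocity against approximation quality. It is also known that a point cannot be selected from every convex body with a dimension-free Lipschitz constant (see Przesławski and Yost, 1989). To our knowledge, no sharp perturbation bound for DWD, and no lower bound of this kind for arbitrary separating rules, has been given.

### 1.2 Outlines

Section 2 defines instability and drift and compares the existing methods on toy examples. Section 3 introduces the exponential DWD family, and Section 4 gives the guarantee that guides its tuning. Section 5 contains the sharp inequality for DWD and three lower bounds of increasing generality. Section 6 discusses what remains open. The proofs are in the Appendix.

## 2 Comparison of SVM, DWD and FLAME

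### 2.1 Measures of performance

Fix $d$ and the labels. A **machine** assigns to each separable $D$ a pair $(\omega,\beta)$ such that $\|\omega\|=1$, all $u_i>0$, and $\omega$ lies in the span of the differences $x_i-x_j$. The last condition is automatic for a rule that commutes with Euclidean isometries.

**Definition 1.** The **instability** and the **drift** of a machine are
$$S=\sup_D\ \limsup_{e\to0}\frac{\|\omega(D+e)-\omega(D)\|}{\max_i\|e_i\|/u_i},
\qquad K=\sup_D\frac{\gamma(D)}{\min_i u_i}.\tag{1}$$
Here $D+e=(x_1+e_1,\dots,x_n+e_n)$, and the $u_i$ are the machine's margins on $D$. For a rule defined for all $n_+,n_-$ and $d$, let $\bar S$ be the supremum of $S$ over these.

Both measures are free of units. A perturbation has size less than 1 in (1) when every vector moves by less than its distance from the boundary. The drift is the largest factor by which the boundary can come closer to the data than necessary. It detects imbalance between subgroups of one class as well as imbalance between the classes. SVM has $K=1$.

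We call $D$ **two-cluster data** if each class sits at a single point. On such data, $\omega$ must point from one cluster to the other. Moving the clusters sideways in opposite directions, each by $\varepsilon$ times its margin, turns $\omega$ by $\arctan\varepsilon$. Hence every machine has $S\ge1$.

### 2.2 Instability under small perturbations

The DWD loss with parameter $C$ is $V(u)=1/u$ for $u\ge1/\sqrt C$, continued linearly to the left with slope $-C$. FLAME minimizes $\sum_iL(u_i)$ over $\|\omega\|\le1$, where $L=[V-\theta\sqrt C]_+$ and $0\le\theta\le1$.

For a convex loss, a pair with $\|\omega\|=1$ is optimal exactly when there are weights $\alpha_i\in-\partial L(u_i)$ and $\lambda\ge0$ such that
$$\sum_i\alpha_iy_i=0,\qquad\sum_i\alpha_iy_ix_i=\lambda\omega.\tag{2}$$
If $\lambda>0$, the optimal direction is unique, because the Lagrangian is strictly convex in $\omega$.

Let $\theta>0$. The FLAME loss has a kink at $q=1/(\theta\sqrt C)$, where $-\partial L(q)=[0,q^{-2}]$. Place one positive vector at $(0,0.8q)$ and two negative vectors at $(\pm h,-q\mp\varepsilon h)$. Take $\omega=(\varepsilon,1)/\sqrt{1+\varepsilon^2}$, and choose $\beta$ so that both negative margins equal $q$.

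For small $\varepsilon$, the weight of the positive vector lies in $(0,1.6q^{-2})$. Split this weight between the negative vectors so that their weighted mean is the foot of the perpendicular from the positive vector. The shares tend to $1/2$, so both weights lie in $(0,q^{-2})$. Thus (2) holds with $\lambda>0$. The intercept is also unique, since these weights are interior to $-\partial L(q)$.

A perturbation of size $\varepsilon h/q$ therefore turns the FLAME direction by $\arctan\varepsilon$. The ratio tends to $q/h$, and $h$ is arbitrary. So **FLAME has infinite instability for every $\theta>0$ and every $C$**. The same $\omega$ is the hard-margin SVM direction, and duplicating vectors does not change it. Hence SVM has $S=\infty$ whenever $n_-\ge2$.

### 2.3 Sensitivity to imbalanced data

On two-cluster data, let $a$ and $b$ be the margins of the positive and negative classes, so that $a+b=2\gamma$. The same calculation of $a$ and $b$ arises in the HDLSS limit of Hall, Marron and Neeman (2005).

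For DWD, (2) gives $b/a=\sqrt m$, and hence $K\ge(1+\sqrt m)/2$. The generalized DWD loss $u^{-\nu}$ (Hall et al., 2005; Wang and Zou, 2015) gives $b/a=m^{1/(\nu+1)}$. For every fixed $\nu$, the drift grows as a power of $m$.

## 3 Exponential DWD Family

### 3.1 Regular loss functions

We call $L\in C^2(0,\infty)$ **regular** if $L'<0<L''$ and $L'(0+)=-\infty$. Its **loss machine** minimizes $\sum_iL(u_i)$ subject to $\|\omega\|\le1$ and all $u_i>0$. The solution exists and is unique (see the Appendix).

A **tuned loss machine** uses a regular loss $L_\gamma$ that may depend in any way on $\gamma=\gamma(D)$.

The feature of a loss that governs both measures is its elasticity,
$$r(u)=-uL''(u)/L'(u).$$
For DWD, $r\equiv2$. On two-cluster data, (2) says that $n_+L'(a)=n_-L'(b)$, or
$$\log m=\int_a^b r(u)\,\frac{du}{u}.\tag{3}$$
A large elasticity thus keeps the boundary near the middle. It also lets the weights $\alpha_i$ react strongly to small moves, and the kink of FLAME is the extreme case.

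### 3.2 Exponential DWD

FLAME applies a soft threshold to the reciprocal distance. We apply an exponential instead. For $\eta>0$, **exponential DWD** is the tuned loss machine with
$$L_\gamma(u)=\frac{\exp(\eta\gamma/u)-1}{\eta\gamma},\qquad r(u)=2+\frac{\eta\gamma}{u}.\tag{4}$$
For $\eta=0$ it is defined to be DWD. It is computed by one SVM fit, which gives $\gamma$, followed by a smooth convex program.

Replacing a maximum by a sum of exponentials is a standard device (Nesterov, 2005). The point of (4) is that it is applied to $1/u$. The elasticity is then unbounded near the boundary, but it grows slowly enough there for the instability to stay finite.

## 4 Choice of Parameters

The parameter $\eta$ controls both measures explicitly.

**Theorem 1.** *For all sample sizes and dimensions, exponential DWD satisfies*
$$S(S-1)\le\eta,\qquad K\le\min\left\{\frac{1+\sqrt n}{2},\ 1+\frac{\log n}{\eta}\right\}.$$
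*In particular, $S(S-1)(K-1)\le\log n$ throughout the family. For comparison, generalized DWD has $K\le n^{1/(\nu+1)}$.*

To guarantee instability at most $S_0>1$, one can take $\eta=S_0(S_0-1)$. The drift is then logarithmic in $n$, however close $S_0$ is to 1.

To guarantee drift at most $K_0>1$, one can take $\eta=\log n/(K_0-1)$. This gives $S\le1+\sqrt{\log n/(K_0-1)}$. As $\eta\to\infty$, the drift tends to 1 and the solution tends to that of SVM.

## 5 Theoretical Properties

We first establish the stability of DWD. We then bound what fixed losses, tuned losses and arbitrary machines can achieve.

### 5.1 Stability of DWD

The next inequality holds for perturbations of any size.

**Theorem 2.** *Let $L\in C^1(0,\infty)$ be convex with $L'<0$, and suppose that $u^r|L'(u)|$ is nondecreasing for some constant $r\ge2$. Fix weights $w_i>0$. Suppose that $(\omega,\beta)$ and $(\omega',\beta')$ minimize $\sum_iw_iL(u_i)$ over $\|\omega\|\le1$ for two data sets with the same labels, and that their margins $u_i$ and $u_i'$ are positive. Then*
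$$\|\omega-\omega'\|\le\frac{r}{2\sqrt{r-1}}\ \max_i\frac{\|x_i-x_i'\|}{\sqrt{u_iu_i'}}.$$
*In particular, DWD satisfies*
$$\|\omega-\omega'\|\le\max_i\frac{\|x_i-x_i'\|}{\sqrt{u_iu_i'}}.\tag{5}$$

Inequality (5) does not involve the dimension, the sample size or the radius of the data. It covers every $C$ for which the two fits separate their data, and it covers the weighted DWD of Qiao et al. (2010) with fixed weights.

Equality holds when two-cluster data are rotated about the point where the boundary crosses the line joining the clusters. Thus DWD has $S=1$, and no machine is more stable.

### 5.2 The price of stability for loss machines

The constant in Theorem 2 is exact for every regular loss.

**Theorem 3.** *For a fixed regular loss, let $r=\max\{2,\sup_ur(u)\}$. Then*
$$\bar S=\frac{r}{2\sqrt{r-1}},$$
*with $\bar S=\infty$ if $r=\infty$. If $\bar S$ is finite, then on all two-cluster data*
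$$\frac ba\ge m^{\left(1-\sqrt{1-\bar S^{-2}}\right)/2},$$
*with equality for the loss $u^{1-r}$.*

*In particular, $\bar S=1$ forces $b/a\ge\sqrt m$. If $\bar S=1$ and, for some $m>1$, equality holds at every value of $\gamma$, then $L(u)=c_1/u+c_2$.*

This characterizes the reciprocal loss. Among regular losses with the least possible instability, DWD is the unique one that is least sensitive to imbalance.

Theorem 3 also shows that every fixed loss with finite $\bar S$ has polynomial drift. The dependence on $\gamma$ in (4) is therefore needed. The next theorem limits what such tuning can achieve.

**Theorem 4.** *Suppose a tuned loss machine has $\bar S<\infty$. On two-cluster data, the ratio $\kappa=\gamma/a$ satisfies*
$$\log m\le4\bar S\log(2\kappa-1)+8\bar S(\bar S-1)(\kappa-1).$$

For fixed $\bar S>1$ and $n_+$, as $m\to\infty$, the drift is thus at least
$$(1-o(1))\frac{\log n}{8\bar S(\bar S-1)}.$$
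By Theorem 1, exponential DWD matches this within a factor of 8, for every $\bar S>1$.

### 5.3 Arbitrary machines in high dimensions

One might hope to escape these bounds by reweighting the data, by using a nonconvex criterion, or by fitting the direction and the intercept separately. The following theorem applies to every machine obtained in such ways.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let $n_-\ge2$ and $d\ge1+\log_2n_-$. Every machine with $K=1$ has $S=\infty$, and every machine with $1<K<\infty$ satisfies*
$$S^2(K-1)\ge c_0\,\frac{\log n}{\log(2K)}.$$

Together with Theorem 1, this has two consequences.

1. Uniformly in $1<K_0\le2$, the least instability of a machine with drift at most $K_0$ has order $\sqrt{\log n/(K_0-1)}$.
2. Bounded instability forces drift of order at least $\log n/\log\log n$, and order $\log n$ is attainable.

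One may prefer to measure all displacements against the common length $\gamma(D)$. Let the **absolute instability** $A$ be defined as $S$ is in (1), with each $u_i$ replaced by $\gamma(D)$. Under this measure, an intermediate member of the family beats both of its ends when the imbalance is large.

**Proposition 6.** *Under the conditions of Theorem 5, every machine has $A\ge c_0'\sqrt{\log n}$ for an absolute constant $c_0'>0$. Exponential DWD with $\eta=\log n$ has $A\le2+2\sqrt{\log n}$. In contrast, SVM has $A=\infty$, and DWD has $A\ge m^{1/4}/\sqrt8$ whenever $n_+$ is even.*

## 6 Conclusion and Discussion

The stability of DWD and its sensitivity to imbalance both come from its elasticity being 2. This is the largest elasticity compatible with instability 1, and it produces the ratio $\sqrt m$. Thresholding the DWD loss loses all worst-case Lipschitz stability. Exponentiating it gives a trade-off of the optimal order among all machines when the drift is bounded, and among tuned losses when the instability is bounded.

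The results concern the worst case over separable data. They do not compare test errors, and they do not conflict with the favorable average behavior of FLAME in the simulations of Qiao and Zhang (2013). The advantage of (4) over generalized DWD is one of growth rate. At moderate $n$, the bounds for a well-chosen power can be better.

Two questions remain open. We do not know whether the factor $\log(2K)$ in Theorem 5 can be removed, as it can for tuned losses. We also do not know whether $S=1$ forces polynomial drift for arbitrary machines.

## Appendix

### Optimality conditions

Let $L$ be regular, and extend it to $0$ by its limit. The set $\{\|\omega\|\le1,\ \text{all }u_i\ge0\}$ is compact because both classes are present, so a minimizer exists. No margin vanishes there. Otherwise, since $L'(0+)=-\infty$, a small step towards the SVM solution would lower the objective.

Scaling $(\omega,\beta)$ up lowers the objective, so $\|\omega\|=1$. Convexity then makes $\omega$ unique, and $L''>0$ makes $\beta$ unique.

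Conditions (2) hold with $\alpha_i=-L'(u_i)$. They imply, for any $(\tilde\omega,\tilde\beta)$,
$$\sum_i\alpha_iy_i(x_i^T\tilde\omega+\tilde\beta)=\lambda\,\omega^T\tilde\omega,\qquad\lambda=\sum_i\alpha_iu_i>0.\tag{A.1}$$
They also show that $\omega$ lies in the span of the differences $x_i-x_j$.

The Hessian of the Lagrangian is the positive definite form
$$(v,t)\mapsto\lambda\|v\|^2+\sum_iL''(u_i)(x_i^Tv+t)^2 .$$
The implicit function theorem therefore applies to (2) together with $\|\omega\|^2=1$. For a fixed loss, the solution is a $C^1$ function of the data. For (4), it is jointly $C^1$ in the data and $\tau=\eta\gamma$, with $\tau$ regarded as a free parameter.

We also use the standard fact that $2\gamma(D)$ is the distance between the convex hulls of the classes:
$$\gamma(D)=\min_p\Big\|\sum_ip_iy_ix_i\Big\|,\tag{A.2}$$
where $p\ge0$ has mass $1/2$ on each class. Taking $p$ proportional to $\alpha$ gives
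$$\gamma\sum_i\alpha_i\le\lambda.\tag{A.3}$$

### Proof to Theorem 1

*Instability.* Suppose $\|e_i\|\le\varepsilon u_i$ for all $i$, with $\varepsilon<1$. For each $p$ in (A.2),
$$\Big\|\sum_ip_iy_ie_i\Big\|\le\varepsilon\sum_ip_iu_i=\varepsilon\,\omega^T\sum_ip_iy_ix_i\le\varepsilon\Big\|\sum_ip_iy_ix_i\Big\|.$$
Hence $|\gamma(D+e)-\gamma(D)|\le\varepsilon\gamma(D)$. It therefore suffices to bound the derivative $v=\dot\omega$ along a direction $\dot x_i=e_i$, $\dot\tau=\sigma\tau$, where $\|e_i\|\le u_i$ and $|\sigma|\le1$.

Put
$$\phi_i=y_i\omega^Te_i/u_i\in[-1,1],\qquad T_i=y_i(x_i^Tv+\dot\beta)/u_i ,$$
so that $\dot u_i=u_i(T_i+\phi_i)$. Differentiate (2) and take the inner product with $v$. Since $v\perp\omega$ and $\sum_i\dot\alpha_iy_i=0$,
$$\lambda\|v\|^2=\sum_i\alpha_iy_iv^Te_i+\sum_i\dot\alpha_iu_iT_i .$$

For the first sum, $v\perp\omega$ gives
$$y_iv^Te_i\le\|v\|u_i\sqrt{1-\phi_i^2}\le\|v\|u_i(1-\phi_i^2/2).$$
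For the second, $\alpha_i=u_i^{-2}e^{\tau/u_i}$ gives
$$\dot\alpha_i=-\alpha_i\Big\{2(T_i+\phi_i)+\frac{\tau}{u_i}(T_i+\phi_i-\sigma)\Big\}.$$
The inequality $-T(T+z)\le z^2/4$ then yields $\dot\alpha_iu_iT_i\le\alpha_iu_i\phi_i^2/2+\tau\alpha_i$.

If $\|v\|\ge1$, the terms containing $\phi_i^2$ have a nonpositive total. Using (A.3), we obtain
$$\lambda\|v\|^2\le\lambda\|v\|+\tau\sum_i\alpha_i\le\lambda(\|v\|+\eta).$$
This proves $S(S-1)\le\eta$.

*Drift.* Put $\kappa_i=\gamma/u_i$ and $\kappa=\max_i\kappa_i\ge1$. Inequality (A.3) says that $\sum_i\alpha_i(u_i-\gamma)\ge0$, that is, $\sum_i\kappa_i(1-\kappa_i)e^{\eta\kappa_i}\ge0$. Isolating the largest $\kappa_i$ gives
$$\kappa(\kappa-1)e^{\eta(\kappa-1)}\le(n-1)\max_{0\le z\le1}z(1-z)e^{-\eta z}\le(n-1)\min\{1/4,1/\eta\}.$$
The first bound gives $\kappa\le(1+\sqrt n)/2$. With $t=\eta(\kappa-1)$, the second gives $e^t-1\le te^t\le n-1$, so $t\le\log n$.

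For generalized DWD, (A.3) gives $\sum_i\kappa_i^\nu(1-\kappa_i)\ge0$. Therefore
$$\kappa^{\nu+1}-1\le(\nu+1)\kappa^\nu(\kappa-1)\le(n-1)(\nu+1)\max_{0\le z\le1}z^\nu(1-z)\le n-1 .\qquad\blacksquare$$

### Proof to Theorem 2

By the scaling argument above, both directions have unit norm. Identity (A.1) holds for the two solutions with $\alpha_i=-w_iL'(u_i)$ and $\alpha_i'=-w_iL'(u_i')$. Put
$$\Delta=\|\omega-\omega'\|,\qquad f_i=y_i(x_i'-x_i),\qquad\varepsilon=\max_i\|f_i\|/\sqrt{u_iu_i'} .$$
We may assume $\Delta>0$. Testing each solution against the other in (A.1) gives
$$\sum_i\alpha_i(u_i'-\omega'^Tf_i)=\Big(1-\frac{\Delta^2}2\Big)\sum_i\alpha_iu_i,$$
$$\sum_i\alpha_i'(u_i+\omega^Tf_i)=\Big(1-\frac{\Delta^2}2\Big)\sum_i\alpha_i'u_i'.$$
Adding these, we obtain
$$\sum_iB_i=\sum_i(\alpha_i\omega'-\alpha_i'\omega)^Tf_i\le\varepsilon\sum_iM_i,\tag{A.4}$$
where
$$B_i=(\alpha_i-\alpha_i')(u_i'-u_i)+\frac{\Delta^2}{2}(\alpha_iu_i+\alpha_i'u_i'),$$
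$$M_i=\sqrt{u_iu_i'\{(\alpha_i-\alpha_i')^2+\alpha_i\alpha_i'\Delta^2\}}>0.$$
It suffices to show that $\Delta M_i\le\frac r{2\sqrt{r-1}}B_i$ for each $i$.

Drop the index. By symmetry, assume $u'\ge u$, and write $u'/u=e^{2s}$ and $\alpha/\alpha'=e^{2t}$. The hypotheses on $L$ give $0\le t\le rs$. Set
$$N=\sqrt{\alpha\alpha'uu'},\qquad P=4\sinh s\sinh t,\qquad H=\cosh(t-s),\qquad R=\Delta^2H .$$
Then $B=N(P+R)$ and $M^2=N^2(4\sinh^2t+\Delta^2)$.

Since $r-1\ge1$, we have $\tanh(t-s)\le\tanh\{(r-1)s\}\le(r-1)\tanh s$. Hence
$$\sinh t=H\cosh s\,\{\tanh s+\tanh(t-s)\}\le rH\sinh s ,$$
and so $4\sinh^2t\le rHP$. As $\Delta^2\le R$,
$$\frac{\Delta^2M^2}{N^2}\le R(rP+R)\le\frac{r^2}{4(r-1)}(P+R)^2 .$$
The last step is the arithmetic–geometric mean inequality for $(r-1)R$ and $rP+R$. Taking square roots, summing over $i$ and using (A.4) completes the proof. $\blacksquare$

### A planar example

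Theorems 3 and 4 rest on the following lemma.

**Lemma A.** *Suppose a tuned loss machine has $\bar S<\infty$, and define*
$$\Phi(\rho)=\max_{0\le t\le1}\{\bar St+\rho(1-t^2)/4\}.$$
*Let $0<a\le b$ and $a+b=2\gamma$, and let $r(\cdot)$ be the elasticity of $L_\gamma$. Then*
$$a\,\Phi(r(a))+b\,\Phi(r(b))\le2\gamma\bar S^2 .$$

*Proof.* Fix $\gamma$ and write $L=L_\gamma$. The ratio $L'(a)/L'(2\gamma-a)$ is continuous and strictly decreasing in $a$. By continuity, it is enough to treat those $a$ for which it is rational. Choose even sample sizes with $n_+L'(a)=n_-L'(b)$.

Fix $t_+,t_-\in[0,1]$ and $\sigma>0$. Set $(u_i,t_i)=(a,t_+)$ in the positive class and $(u_i,t_i)=(b,t_-)$ in the negative class. Define
$$x_i=(s_i,\ y_iu_i),\qquad s_i=\pm\frac{u_i\sqrt{1-t_i^2}}{2\sigma},\qquad e_i=(y_iu_it_i,\ -2\sigma s_i),$$
using each sign for half of each class. Then $\gamma(D)=\gamma$ and $\|e_i\|=u_i$. By (2), the solution is $\omega=(0,1)$, $\beta=0$.

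In $D+\varepsilon e$, the classes lie on two parallel lines of slope $-2\sigma\varepsilon$. Their means are $(\varepsilon at_+,a)$ and $(-\varepsilon bt_-,-b)$. Both the distance between the lines and the distance between the means equal $2\gamma+O(\varepsilon^2)$, so $\gamma(D+\varepsilon e)=\gamma+O(\varepsilon^2)$. Rescaling by $1+O(\varepsilon^2)$ gives a path with initial velocity $e$ along which $\gamma$, and hence the loss, stays fixed.

Write $\dot\omega=(v,0)$ on this path, so that $v\le\bar S$. We have
$$\dot\alpha_iy_i=-L''(u_i)\{(v-2\sigma)s_i+\dot\beta\}.$$
These terms sum to zero, so the symmetry of the $s_i$ gives $\dot\beta=0$. The first coordinate of the derivative of (2) is then
$$\lambda v=\sum_i\alpha_iu_it_i+(2\sigma-v)\sum_iL''(u_i)s_i^2 .$$
The two classes carry the fractions $a/(2\gamma)$ and $b/(2\gamma)$ of $\lambda=\sum_i\alpha_iu_i$. Thus
$$v=T+(2\sigma-v)Q/\sigma^2,\tag{A.5}$$
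where
$$T=\frac{at_++bt_-}{2\gamma},\qquad Q=\frac{a\,r(a)(1-t_+^2)+b\,r(b)(1-t_-^2)}{8\gamma}.$$
Take $\sigma=\bar S$. Then $v\le\bar S$ implies $\bar S\ge T+Q/\bar S$. Maximizing over $t_+$ and $t_-$ proves the lemma. $\blacksquare$

### Proof to Theorem 3

If $r<\infty$, then $u^r|L'(u)|$ is nondecreasing. Theorem 2 and the continuity of the margins give $\bar S\le r/(2\sqrt{r-1})$.

Conversely, suppose $\bar S<\infty$, and let $\rho=r(u)\ge2$ for some $u$. Lemma A with $a=b=u$ gives $\Phi(\rho)\le\bar S^2$. There are two cases.

- If $\rho\ge2\bar S$, the choice $t=2\bar S/\rho$ yields $\rho/4+\bar S^2/\rho\le\bar S^2$.
- If $\rho<2\bar S$, then $\bar S>\rho/2$.

In both cases $\bar S\ge\rho/(2\sqrt{\rho-1})$. This function of $\rho$ is increasing and unbounded on $[2,\infty)$. Together with $\bar S\ge1$, this proves the formula.

Solving the formula for $r$ gives $1/r=(1-\sqrt{1-\bar S^{-2}})/2$. By (3), $\log m\le r\log(b/a)$. For $m>1$, equality holds exactly when $r(u)=r$ throughout $[a,b]$. This interval contains $\gamma$. If $r=2$ and equality holds for every $\gamma$, then $r(u)\equiv2$, which integrates to $L(u)=c_1/u+c_2$. $\blacksquare$

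### Proof to Theorem 4

Put $\Psi(u)=\Phi(r(u))-\bar S$. Taking $t=1$ and $t=0$ in the definition of $\Phi$ shows that $\Psi\ge0$ and $r(u)\le4\bar S+4\Psi(u)$.

For $u\le\gamma$ and $u'=2\gamma-u$, Lemma A gives $u\Psi(u)+u'\Psi(u')\le2\gamma\bar S(\bar S-1)$. Since $u\le u'$,
$$\frac{r(u)}u+\frac{r(u')}{u'}\le4\bar S\Big(\frac1u+\frac1{u'}\Big)+\frac{8\gamma\bar S(\bar S-1)}{u^2}.$$
Integrate over $u\in[a,\gamma]$, and use (3) and $b/a=2\kappa-1$. $\blacksquare$

### Proof to Theorem 5

Assume $S<\infty$. In both constructions below, all positive vectors are at the origin. The negative vectors are $-z_i$, with $z_i\in\mathbb R^{k+1}\subseteq\mathbb R^d$ and repetitions allowed. Thus $\omega^Tz_i$ is the sum of a positive-class margin and a negative-class margin.

We use the standard fact that a map is $M$-Lipschitz on a convex set if its pointwise Lipschitz constant is at most $M$ everywhere on that set.

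**Step 1: small drift.** This step adapts the comparison of the edges and diagonals of a cube due to Enflo (1969). Let $K\in(1,16/15]$ be any upper bound on the drift, and put
$$k=\lfloor\log_2n_-\rfloor,\qquad t=\sqrt{2(1-1/K)},\qquad R=\sqrt8\,t\le1,\qquad h=R/\sqrt k .$$
For $c\in[-h,h]^k$, use the points
$$z_s=(hs,\ 1-hs^Tc),\qquad s\in\{-1,1\}^k .$$

These points lie on a hyperplane with unit normal $\omega^*=(c,1)/\sqrt{1+\|c\|^2}$. The point of that hyperplane nearest the origin is $(c,1)/(1+\|c\|^2)$. It belongs to their convex hull, because its first $k$ coordinates lie in $[-h,h]^k$. Hence this point is $2\gamma\omega^*$, and $2\gamma=(1+\|c\|^2)^{-1/2}\ge1/\sqrt2$.

The machine's direction $\omega(c)$ satisfies $\omega^Tz_s\ge2\gamma/K$ for all $s$. Taking a convex combination gives $\omega^T\omega^*\ge1/K$, so $\|\omega-\omega^*\|\le t$. At every vertex $c=hs$, therefore,
$$\sum_{j=1}^ks_j\omega_j(hs)\ge\sqrt k\Big(\frac R{\sqrt{1+R^2}}-t\Big)\ge\sqrt k\,t .\tag{A.6}$$

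As $c$ traverses an edge of the cube, each negative vector moves by $2h^2$, and all margins stay at least $1/(\sqrt8K)$. So $\omega$ changes by at most $2\sqrt8KSh^2$.

Average (A.6) over $s$, pairing the vertices along the $j$th edge direction in the $j$th term. This gives $\sqrt k\,t\le\sqrt8KSR^2$, that is,
$$\lfloor\log_2n_-\rfloor\le1024\,K(K-1)S^2.\tag{A.7}$$
If the drift equals 1, letting $K\downarrow1$ contradicts $S<\infty$.

**Step 2: a sheared paraboloid.** This step averages a derivative, in the spirit of the linearization argument of Lindenstrauss (1964). Let $0<\delta\le1/2$, and suppose $k\ge1$ and $(1+4/\delta)^k\le n_-$. Then $k+1\le d$.

By the volume bound for a maximal $\delta$-separated set, there is a $\delta$-net $g_1,\dots,g_{n_-}$ of the ball of radius 2 in $\mathbb R^k$ that lies in this ball and contains $0$. Put
$$z_i=(g_i,h_i),\qquad h_i=1+\|g_i\|^2-2g_i^Tc+\xi_i,\qquad\|c\|\le4,\quad0<\xi_i<\delta^2 .$$
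The resulting height vectors $(h_i)$ form an open convex set $\mathcal H\subset\mathbb R^{n_-}$. Since $(2c,1)^Tz_i\ge1$, we have $\gamma\ge1/(2\sqrt{65})\ge1/17$.

By the span condition, $\omega\in\mathbb R^{k+1}$. Its last coordinate $\omega_0$ is positive, because some $g_i$ is $0$. Write $\omega=\omega_0(2v,1)$ and $p=c-v$. Then
$$0<\frac{\omega^Tz_i}{\omega_0}=1+\|g_i\|^2-2g_i^Tp+\xi_i=1-\|p\|^2+\|g_i-p\|^2+\xi_i .\tag{A.8}$$

If $p\ne0$, choose $g_i$ within $\delta$ of $p/\|p\|$. Then $2g_i^Tp\ge\|p\|(1+\|g_i\|^2-\delta^2)$, and (A.8) gives
$$\|p\|\le\frac{1+\delta^2}{1-\delta^2}<2 .$$
Consequently $\|v\|\le6$ and $\omega_0^{-2}\le145$.

Next choose $g_j$ within $\delta$ of $p$. For each negative vector, $u_i>u_i-u_j=\omega^T(z_i-z_j)$. So (A.8) gives
$$\|g_i-p\|^2\le\sqrt{145}\,u_i+2\delta^2 .\tag{A.9}$$
Thus the negative vectors with small margins are clustered, whichever intercept the machine chooses.

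**Step 3: large drift.** Let the drift be $K\in[16/15,\infty)$. Apply Step 2 with
$$\delta=\frac1{2\sqrt K},\qquad k=\Big\lfloor\frac{\log n_-}{\log(9\sqrt K)}\Big\rfloor ,$$
assuming for now that $k\ge1$. Since $u_i\ge1/(17K)$, inequality (A.9) gives $\|g_i-p\|^2\le21u_i$. Hence
$$\|g_i-p\|\le19\sqrt K\,u_i .\tag{A.10}$$

The map $\omega\mapsto v$ on the sphere has derivative of norm at most $1/(2\omega_0^2)\le73$. Since the margins are bounded below, $v$ is a Lipschitz function on $\mathcal H$. At a point of differentiability, put $J_i=\partial v/\partial h_i$. The definition of $S$ gives
$$\Big\|\sum_i\epsilon_iu_iJ_i\Big\|\le73S\qquad\text{whenever all }|\epsilon_i|\le1.$$

Taking $\epsilon_i=1/(17Ku_i)$ shows that $\|\sum_iJ_i\|\le1241SK$. Taking $\epsilon_i=\operatorname{sign}(Z^TJ_i)$ shows that $\sum_iu_i|Z^TJ_i|\le73S\|Z\|$ for every $Z\in\mathbb R^k$. Averaging over a standard normal $Z$, we obtain
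$$\sum_iu_i\|J_i\|\le73S\sqrt{\pi k/2}\le92S\sqrt k .\tag{A.11}$$

By the theorems of Rademacher and Fubini, we can fix $\xi$ so that the height vector is a point of differentiability for almost every $c$. At such $c$, (A.10) and (A.11) give
$$\operatorname{div}_cv=-2\sum_iJ_i^T(g_i-p)-2p^T\sum_iJ_i\le5000\,S(\sqrt{Kk}+K).$$

On the sphere $\|c\|=4$, the outward component of $v=c-p$ is at least 2. The divergence theorem therefore gives
$$\text{the average of }\operatorname{div}_cv\text{ over }\{\|c\|\le4\}\text{ is at least }k/2.\tag{A.12}$$
If $k\ge K$, the last two displays give $k\le4\cdot10^8S^2K$. If $k<K$, including $k=0$, the same bound follows from $S\ge1$. Hence
$$\frac{\log n_-}{\log(9\sqrt K)}\le k+1\le5\cdot10^8S^2K .\tag{A.13}$$

Finally, $\log n\le2\log n_-$ and $\log(9\sqrt K)\le4\log(2K)$. Also $K\le16(K-1)$ when $K\ge16/15$. The theorem follows from (A.7) and (A.13). $\blacksquare$

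### Proof to Proposition 6

Suppose $A<\infty$. Moving both clusters of two-cluster data sideways by equal and opposite amounts shows that $A\ge1$.

Let $k=\lfloor\log n_-/\log9\rfloor$. If $k\ge1$, apply Step 2 above with $\delta=1/2$. That step uses no bound on $S$ or $K$. Since $\gamma\ge1/17$, the map $v$ is Lipschitz on $\mathcal H$, and the argument for (A.11) gives $\sum_i\|J_i\|\le17\cdot92\,A\sqrt k$. Moreover,
$$\operatorname{div}_cv=-2\sum_iJ_i^Tg_i\le4\sum_i\|J_i\|.$$
By (A.12) and $A\ge1$, the number $k+1$ is at most an absolute constant times $A^2$. This proves the general lower bound.

The definitions give $A\le SK$. With $\eta=\log n$, Theorem 1 gives $K\le2$ and $S\le1+\sqrt{\log n}$. The example of Section 2.2 shows that $A=\infty$ for SVM.

For DWD, take $b/a=\sqrt m$. Use the positive class of Lemma A with $t_+=0$, and keep every negative vector fixed at $(0,-b)$. The calculation leading to (A.5) applies with $T=0$ and $Q=a/(4\gamma)$. Choosing $\sigma=\sqrt Q$ gives $v=\sqrt Q$. Since $\max_i\|e_i\|=a$,
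$$A\ge\frac{\gamma v}{a}=\sqrt{\frac{\gamma}{4a}}=\sqrt{\frac{1+\sqrt m}{8}} .\qquad\blacksquare$$
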